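# Finite-difference minimization of a maximum of quasiconvex functions: the optimal convergence rate in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f=\max_{1\le i\le r}f_i$ on a convex compact set of diameter $D$ in $\mathbb R^n$, observing only values of single components with noise of variance $\sigma^2$. The components are quasiconvex, and their gradient norms lie between $\gamma$ and $L$ almost everywhere. Neither smoothness nor regularity is assumed, and the method is never told which component is active.

Put $K=LD/\varepsilon$ and $\kappa=L/\gamma$. We prove that, up to logarithmic factors, accuracy $\varepsilon$ takes
$$\frac{\sigma^2}{\varepsilon^2}\,n^2\kappa^2K^2+\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\,rK^{2/3}$$
evaluations. This holds for every $r$, provided that $n$ exceeds $K^2$ by a logarithmic factor, $\kappa\gtrsim\ln K$ and $\sigma\ge\varepsilon/\sqrt n$. The upper estimate is attained by a batch two-point scheme with resets, and the lower estimate applies to all methods. With exact first-order information the same scheme makes $O(K^2+r(K\ln 2r)^{2/3})$ calls. A bound of this type was previously available only for convex components.

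**Keywords:** quasiconvex function, finite-difference scheme, active index, convergence rate, lower complexity bound

**Mathematics Subject Classification:** 90C56, 90C26, 90C15, 90C60.

## Introduction. The active index in finite-difference schemes

Nesterov [1] showed that normalized descent minimizes a Lipschitz quasiconvex function at the same rate as a convex one. Minimizing a maximum of such functions is known as *quasiconvex programming* [2]. When gradients are unavailable, they can be replaced by random finite differences [3, 4].

Khachatryan [5] applied a batch two-point scheme to a maximum of smooth quasiconvex functions with nonvanishing gradients. After $N$ noisy evaluations his error bound is $O(N^{-1/4})$. For regular nonsmooth functions he states convergence without a rate. Each step of his scheme needs an *active index*, that is, a component attaining the maximum. Noisy values do not supply this index, and its cost is not counted. The subsequent scheme of Khachatryan and Lara [6] evaluates all constraints at every step. We determine the full cost of the problem, including the search for the index.

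We use the following notation:

- $(x,y)$ is the scalar product, and $f'(x)$ is the gradient;
- $B_\delta(x)$ is the closed ball of radius $\delta$ about $x$;
- $\Pi_M$ is the projection onto $M$;
- $C$ and $c_0$ are sufficiently large and sufficiently small absolute constants.

Consider the problem
$$f(x)=\max_{1\le i\le r}f_i(x)\to\min,\qquad x\in M,\tag{0.1}$$
with a solution $x^*$ and optimal value $f^*$. Fix an accuracy $0<\varepsilon\le LD$. Our assumptions are as follows.

- i) The set $M\subset\mathbb R^n$ is convex and compact, and $\operatorname{diam}M\le D$. Each $f_i$ is $L$-Lipschitz and quasiconvex (has convex sublevel sets) on $\Omega=M+B_D(0)$.
- ii) For each $i$, $\|f_i'(x)\|\ge\gamma>0$ for almost all $x\in M+B_{\varepsilon/L}(0)$.
- iii) A call $(i,x)$ with $x\in\Omega$ returns $\tilde f_i(x)=f_i(x)+\xi$. Given the past and the call, $\xi$ has mean zero and variance at most $\sigma^2$.

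If the Clarke subdifferentials do not contain zero on $M$, as in [5], then by upper semicontinuity ii) holds for all small $\varepsilon$. A method knows $M,L,D,\gamma,\sigma$, but not $f^*$. Put
$$K=\frac{LD}{\varepsilon},\qquad \kappa=\frac L\gamma,\qquad \Lambda=\ln\big(2nr\kappa K(1+\sigma/\varepsilon)\big).$$
Our main result, Theorem 5.1, says that in high dimension the number of calls needed is, up to logarithms,
$$\mathcal N=\frac{\sigma^2}{\varepsilon^2}\,n^2\kappa^2K^2+\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\,rK^{2/3}.\tag{0.2}$$
The first term is the cost of a single function. The second is the price of the active index. It is additive and contains neither $n$ nor $\kappa$.

The closest results concern convex components. With exact values and subgradients, Carmon, Jambulapati, Jin and Sidford [7] proved the lower bound $\Omega(K^2+rK^{2/3})$ and attained its second term up to logarithms. Asi et al. [8] attained both terms up to logarithms. These methods accelerate a smoothed sum of the components, and sums do not preserve quasiconvexity. Corollary 2.1 extends the bound to quasiconvex components and has no logarithm in the term $K^2$.

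For one convex function with noisy values and $L,D,\sigma$ of order one, Rajaraman and Han [9] proved the lower bound $\Omega(\min\{n^{5/2}\varepsilon^{-2},n^2\varepsilon^{-4}\})$. Thus finite differences are optimal for $n\gtrsim K^4$. For quasiconvex functions, Theorem 3.1 proves optimality already for $n\gtrsim K^2$, together with the factor $\kappa^2$.

Several ingredients are borrowed. Components are selected by a variant of the bandit algorithm of [10], which was used for maximal losses in [11]. Our reset resembles Nurminskii's return to the starting point (see [5, §4]), but goes only halfway, as in Krasnosel'skii averaging [12]. The lower estimates start from the hidden tube of [9] and the chain of [7].

## 1 The necessary facts about smoothing of quasiconvex functions

Let $f_i(x,\alpha)$ be the mean of $f_i$ over $B_\alpha(x)$. Its gradient is the mean of $f_i'$ over this ball. For $u$ uniform on the unit sphere we also have (see [4])
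$$f_i'(x,\alpha)=\frac n{2\alpha}\,\mathbb E\big[(f_i(x+\alpha u)-f_i(x-\alpha u))u\big].\tag{1.1}$$
Smoothing may destroy quasiconvexity, but the following inequality survives.

**Lemma 1.1.** *Assume i) and ii). Let $0<\alpha\le\min\{\delta,\varepsilon/L\}$ and $\delta\le D/2$. If $x\in M$ and $f_i(x)\ge f^*+3L\delta$, then*
$$(f_i'(x,\alpha),x-x^*)\ge\gamma\delta .$$

P r o o f. Let $f_i$ be differentiable at $y\in B_\alpha(x)$. For every $v\in B_{2\delta}(x^*)$ we have $f_i(v)\le f^*+2L\delta\le f_i(y)$. Hence $f_i\le f_i(y)$ on the segment $[y,v]$, and $(f_i'(y),v-y)\le0$. Maximizing over $v$ gives $(f_i'(y),y-x^*)\ge2\delta\|f_i'(y)\|$. Therefore $(f_i'(y),x-x^*)\ge\delta\|f_i'(y)\|$. It remains to average over $y$. □

**Lemma 1.2.** *Assume i) and iii). Let $x\in M$, $0<\alpha\le D$ and $m\ge2n+n^2\sigma^2/(2\alpha^2L^2)$. For independent $u_1,\dots,u_m$ uniform on the unit sphere, put*
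$$H=\frac1m\sum_{j=1}^m\frac n{2\alpha}\big(\tilde f_i(x+\alpha u_j)-\tilde f_i(x-\alpha u_j)\big)u_j .$$
*Then $\mathbb EH=f_i'(x,\alpha)$ and $\mathbb E\|H\|^2\le2L^2$.*

P r o o f. The mean is given by (1.1). For the variance we use concentration on the sphere, as in [13]. The function $u\mapsto f_i(x+\alpha u)-f_i(x-\alpha u)$ is odd and $2\alpha L$-Lipschitz. The Poincaré inequality on the sphere has constant $1/(n-1)$, so the mean square of this function is at most $8\alpha^2L^2/n$. For $n=1$ this bound is trivial.

Each summand thus has second moment at most $2nL^2+n^2\sigma^2/(2\alpha^2)\le mL^2$. The centered summands are martingale differences, and $\|f_i'(x,\alpha)\|\le L$. The claim follows. □

## 2 A scheme with resets: convergence rate without the active index

Put $\delta_0=\varepsilon/(12L)$ and fix $\theta\ge1$. The scheme uses two operations on pairs $(i,x)$ with $x\in M$.

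- A *test* returns a number within $L\delta_0$ of $f_i(x)$.
- A *direction* is a random vector $g$ with the following property. If $\delta\in[\delta_0,D/12]$ and $f_i(x)\ge f^*+3L\delta$, then, conditionally on the past,
$$\mathbb E\|g\|^2\le1,\qquad \mathbb E(g,x-x^*)\ge\delta/\theta.\tag{2.1}$$

We first describe one *run*, with a level $c$ and a scale $\delta\in[\delta_0,D/12]$. Its parameters are
$$\rho=\frac\delta\theta,\qquad A=\Big(\frac{D^2\delta}{\ln2r}\Big)^{1/3},\qquad T=\Big\lceil\frac1\delta\Big(16Ar\ln r+\frac{8D^2}\rho+\frac{32D^2}A\Big)\Big\rceil .$$
The run keeps a current point $x$, an anchor $z$ and weights $w_i$. Initially $x=z\in M$ and all $w_i=1$.

- a) A *visit* to component $i$ repeats the following. Test $(i,x)$. If the result is at most $c$, the visit ends with *acceptance*. Otherwise draw a direction $g$ and make the *step* $x\leftarrow\Pi_M(x-\rho g)$. If now $\|x-z\|>A$, replace both $x$ and $z$ by $(x+z)/2$, and the visit ends with a *reset*.
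- b) A *sweep* visits $1,\dots,r$ in order. It starts again after any reset, and ends once all $r$ visits have ended with acceptance. A sweep is made at the start of the run and after each round that ends with a reset.
- c) In *round* $k=1,\dots,T$, let $x^k$ be the current point. Draw $i_k$ with probabilities
$$p_i=\frac{w_i}{2\sum_jw_j}+\frac1{2r}$$
and visit it. Put $G_k=\|x-x^k\|$ after an acceptance and $G_k=2A$ after a reset. Multiply $w_{i_k}$ by $1+G_k/(4Arp_{i_k})$.

The run returns $y=\frac1T\sum_kx^k$. Let $S$ be the number of its steps and $R$ the number of its resets. Every test leads to a step or an acceptance, and a sweep is started or restarted at most $R+1$ times. So the number of tests is at most
$$S+T+r(R+1).\tag{2.2}$$

**Lemma 2.1.** *Let $c\ge f^*+4L\delta$, and put $M_i=\{x\in M: f_i(x)\le c+L\delta\}$. Then*
$$\mathbb ES\le\frac{2D^2}{\rho^2},\qquad \mathbb ER\le\frac{4D^2}{A^2},\qquad \mathbb E\max_i\operatorname{dist}(y,M_i)\le\delta .$$

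P r o o f. Consider $\Phi=\|x-x^*\|^2+\|z-x^*\|^2$. A step is made only when $f_i(x)>c-L\delta\ge f^*+3L\delta$. By (2.1), it lowers $\Phi$ in conditional expectation by at least $2\rho\delta/\theta-\rho^2=\rho^2$. By the parallelogram identity, a reset lowers $\Phi$ by $\|x-z\|^2/2\ge A^2/2$. Hence $\Phi+\rho^2S+A^2R/2$, with the running values of $S$ and $R$, is a nonnegative supermartingale. It starts from at most $2D^2$, which proves the first two estimates.

Put $d_i(x)=\operatorname{dist}(x,M_i)$. A visit to $i$ can be accepted only at a point of $M_i\cap B_A(z)$. At the beginning of a round, a sweep has been completed with the current anchor, and $x^k\in B_A(z)$. Consequently,
$$d_i(x^k)\le2A\quad\text{for all }i,\qquad d_{i_k}(x^k)\le G_k\le2A.\tag{2.3}$$
After an acceptance, $G_k$ is at most the total length of the steps in that round. Each step has mean length at most $\rho$, so
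$$\mathbb E\sum_kG_k\le\rho\,\mathbb ES+2A\,\mathbb ER\le\frac{2D^2}\rho+\frac{8D^2}A.\tag{2.4}$$

Let $w_i^k$ be the weights before round $k$. Since $p_i\ge w_i/(2\sum_jw_j)$, round $k$ multiplies their sum by at most $1+G_k/(2Ar)$. Thus
$$\ln w_i^{T+1}\le\ln r+\frac1{2Ar}\sum_kG_k.\tag{2.5}$$
On the other hand, $a=d_i(x^k)/(4Arp_i)\le1$ by (2.3), so $1/(1+a)\le1-a/2$. Conditionally on the history before round $k$, this gives
$$\mathbb E\,\frac{w_i^k}{w_i^{k+1}}\le1-\frac{p_ia}2=1-\frac{d_i(x^k)}{8Ar}.$$
It follows that each variable
$$Q_i=\frac1{w_i^{T+1}}\exp\Big(\frac1{8Ar}\sum_kd_i(x^k)\Big)$$
has mean at most one. By Jensen's inequality, $\mathbb E\max_i\ln Q_i\le\ln r$. Together with (2.4) and (2.5), this yields
$$\mathbb E\max_i\sum_kd_i(x^k)\le16Ar\ln r+4\,\mathbb E\sum_kG_k\le T\delta .$$
The sets $M_i$ are convex. Therefore the functions $d_i$ are convex, and $d_i(y)\le\frac1T\sum_kd_i(x^k)$. □

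**Theorem 2.1.** *Assume i), and suppose that tests and directions are available. Then a point $y\in M$ with $f(y)-f^*\le\varepsilon$ can be found with probability at least $15/16$, using at most*
$$C\theta^2K^2\ \text{ directions}\qquad\text{and}\qquad C\big(\theta^2K^2+r(K\ln2r)^{2/3}\big)\ \text{ tests}.$$

P r o o f. Abort a run as soon as $S>16D^2/\rho^2$ or $R>32D^2/A^2$. Put $K_\delta=D/\delta\ge12$. Then
$$\frac{D^2}{A^2}=\frac{A\ln2r}\delta=(K_\delta\ln2r)^{2/3},\qquad \frac{D^2}{A\delta}\le K_\delta^2+\frac{D^2}{A^2}.$$
By (2.2), a run at any level uses $O(\theta^2K_\delta^2)$ directions and $O(\theta^2K_\delta^2+r(K_\delta\ln2r)^{2/3})$ tests.

Suppose that $c\ge f^*+4L\delta$. By Lemma 2.1 and Markov's inequality, with probability at least $1/2$ the run is not aborted and $\max_id_i(y)\le4\delta$. In that case $f(y)\le c+5L\delta$.

It remains to find the level. Let $\delta_j=2^j\delta_0$, and let $j_0\ge0$ be the least index with $24\delta_{j_0}\ge D$. Then $\delta_{j_0}\le D/12$. For $j=j_0,\dots,0$ we turn a point with error at most $24L\delta_j$ into one with error at most $12L\delta_j$. Any point of $M$ will do at the start.

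Estimate $f$ at the given point by $r$ tests, and call the result $\hat f$. One of the levels $\hat f+lL\delta_j$, $l=-21,\dots,5$, lies in $[f^*+4L\delta_j,f^*+5L\delta_j]$. Make $j+5$ runs with scale $\delta_j$ at each of these levels. Except with probability $2^{-j-5}$, some output has error at most $10L\delta_j$. Estimate $f$ at all outputs and keep the best one, or keep the old point if there are no outputs. The selection adds at most $2L\delta_j$ to the error.

The final error is at most $12L\delta_0=\varepsilon$, and the failure probabilities sum to at most $1/16$. Since $K_{\delta_j}=12K2^{-j}$, the costs form convergent series with the stated sums. □

**Corollary 2.1.** *Assume i). Accuracy $\varepsilon$ is attained with probability at least $7/8$ in each of the following cases.*

*1) Under ii) and iii), the number of noisy evaluations is at most*
$$C\kappa^2K^2\Big(n+\frac{n^2\sigma^2}{\varepsilon^2}\Big)+C\Lambda\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\big(\kappa^2K^2+r(K\ln2r)^{2/3}\big).$$

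*2) Suppose that a call returns $f_i(x)$ exactly, together with a unit vector $g$ such that $(g,v-x)\le0$ whenever $v\in\Omega$ and $f_i(v)<f_i(x)$. Then $C(K^2+r(K\ln2r)^{2/3})$ calls suffice, and ii) is not needed.*

*3) If ii) holds, values are exact, and the gradients are Lipschitz with a known constant $L_2$, then $C(nK^2+r(K\ln2r)^{2/3})$ evaluations suffice.*

P r o o f. 1) Take $\alpha=\delta_0$ and $g=H/(2L)$. By Lemmas 1.1 and 1.2, this is a direction with $\theta=2\kappa$. For a test, take the median of $O(\Lambda)$ averages of $O(1+\sigma^2/\varepsilon^2)$ observations each. By the Chebyshev and Azuma inequalities, all tests are correct with probability at least $15/16$. On that event the method coincides with the one in which incorrect results are replaced by true values. Theorem 2.1 applies to the latter.

2) If $f_i(x)\ge f^*+3L\delta$, take $v=x^*+2\delta g$ to get $(g,x-x^*)\ge2\delta$. So (2.1) holds with $\theta=1$.

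3) Forward coordinate differences with step $\min\{D,\gamma\delta_0/(L_2D\sqrt n)\}$ determine $f_i'(x)/\|f_i'(x)\|$ to within $\delta_0/D$. By the argument in 2), the resulting unit vector satisfies $(g,x-x^*)\ge2\delta-\delta_0\ge\delta$. □

R e m a r k 2.1. By [7], case 2) is optimal in high dimension up to the factor $(\ln2r)^{2/3}$, even for convex components. Case 3) is the setting of [5, §5]. Here $f^*$ need not be known, and the number of evaluations does not depend on $\gamma$ or $L_2$.

## 3 The case of a single function: a lower estimate

In this section and the next, the noise is Gaussian, $K\ge C$ and $\kappa\ge C\ln K$. After rescaling we may assume that $\varepsilon=1$, $L=2$, $D=K/2$ and $\gamma=2/\kappa$. Write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}$ and take
$$M=\{x:\|x\|\le K/4,\ x_0\ge1/20\},$$
so that $\Omega\subset B_K(0)$.

We first turn a convex function $h$ into a quasiconvex one that satisfies ii) but depends on $h$ only logarithmically. For $h\ge3$ and $t\ge0$, let $F=F(h,t)$ be the unique positive root of
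$$he^{-F}+t/F=1 .$$
Put $b=1+\ln4K$ and $\lambda=\gamma b\le1$. Fix a $C^1$ function $\psi$ with $\lambda\le\psi'\le1$ such that $\psi'=1$ on $(-\infty,\ln9]$ and $\psi'=\lambda$ on $[\ln12,\infty)$.

**Lemma 3.1.** *We have $\ln h\le F\le\ln h+t$ and $0<\partial F/\partial h\le1/h$. Let $h_1,\dots,h_r$ be convex $4$-Lipschitz functions of $\bar x$, with values in $[3,4K]$ on $\Omega$. Then the functions*
$$f_i(x)=\psi\big(F(h_i(\bar x),|x_0|)\big)$$
*satisfy i) and ii). If all $h_i$ equal $3$ at a common point of norm at most $K/5$, then $f(x)>f^*+1$ whenever $\max_ih_i(\bar x)\ge9$.*

P r o o f. Put $a=he^{-F}\in(0,1]$. Then $F\ge\ln h>1$, and implicit differentiation gives
$$\frac{\partial F}{\partial h}=\frac1h\cdot\frac a{a+(1-a)/F},\qquad \frac{\partial F}{\partial t}=\frac1{aF+1-a}.$$
The function $Fe^{-F}$ decreases for $F\ge1$, so $aF\le\ln h$. Thus $1/(1+\ln h)\le\partial F/\partial t\le1$. Since $F(h,0)=\ln h$, the first assertions follow.

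For $c>0$, the inequality $F\le c$ reads $h_i(\bar x)e^{-c}+|x_0|/c\le1$, which defines a convex set. So $f_i$ is quasiconvex. Its Lipschitz constant is at most $\sqrt{(4/3)^2+1}<2$. For $x_0\ne0$ we have $|\partial f_i/\partial x_0|\ge\lambda/b=\gamma$. Finally, $f^*\le\psi(\ln3+1/20)<\psi(\ln9)-1$. □

We use the Gaussian logarithmic Sobolev inequality [14]. If a probability measure $\mu$ has density proportional to $\ell$ with respect to the standard Gaussian measure $\mu_0$, and $\sqrt\ell$ is Lipschitz, then the relative entropy satisfies
$$2\,\mathrm{KL}(\mu\,\|\,\mu_0)\le\mathbb E_\mu\|(\ln\ell)'\|^2.\tag{3.1}$$

**Theorem 3.1.** *Let $K\ge C$, $\kappa\ge C\ln K$, $n\ge C(K^2+\ln N)$ and*
$$1\le N\le c_0\,\frac{\sigma^2}{\varepsilon^2}\cdot\frac{n^2\kappa^2K^2}{\ln^2K}.$$
*For every randomized method making $N$ calls, there is a problem with $r=1$ satisfying i)–iii) on which its error exceeds $\varepsilon$ with probability at least $3/4$.*

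P r o o f. We choose the problem at random, so we may fix the internal randomness of the method. Let $d=\lfloor(n-1)/2\rfloor$. Write $\bar x=(p,q)$ with $p,q\in\mathbb R^d$, ignoring a spare coordinate if there is one.

Let $Z$ be a standard Gaussian $(d+1)\times d$ matrix with top row $Z_0$. Put $u=Z_0/\sqrt d$, and let $W$ consist of the other rows divided by $\sqrt d$. Define
$$h(p,q)=\max\{3,\ \|Wp-q\|,\ 15-240(u,p)/K\}.$$
With probability at least $0.9$, we have $\|W\|_{\rm op}\le3$ and $0.9\le\|u\|\le1.1$. Lemma 3.1 then applies, with $h=3$ at $p=Ku/(20\|u\|^2)$, $q=Wp$.

*Step 1: an auxiliary oracle.* Where $h\ge12$, the true answer is a fixed affine function of
$$Y=F(h,|x_0|)+s\zeta,\qquad s=\sigma/\lambda,$$
with $\zeta$ standard normal. Let an auxiliary oracle return this affine function of $Y$ at all points. Let $p_1,\dots,p_N$ be the $p$-parts of the resulting queries, and $p_{N+1}$ that of the output. It suffices to prove that
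$$\mathbb E\max_k\,(Z_0,p_k/K)_+\le\sqrt d/800.\tag{3.2}$$
Indeed, with probability at least $0.9$ we then have $(u,p_k)\le K/80$, and hence $h\ge12$, at all these points. The two oracles agree on this event, and the method fails. So with probability at least $0.8$ the problem is admissible and the method fails.

The hypothesis on $N$ gives $N\le c_1d^2K^2s^2$, where $c_1$ can be made arbitrarily small by the choice of $c_0$.

*Step 2: disclosures.* For the analysis we add information to the history, which the method ignores. We keep an orthogonal projector $P$ in $\mathbb R^d$, initially $P=I$, such that $Z(I-P)$ has been disclosed.

Let $\phi=\cos^2\omega$, where $\omega$ equals $0$ on $[0,1/6]$, equals $\pi/2$ on $[1/3,\infty)$, and is linear in between. Put $l=\lceil\log_2N\rceil+1$ and $\chi=\phi^l$. Where $0<\chi<1$,
$$\frac{(\chi')^2}{\chi(1-\chi)}\le l^2\phi^{l-1}\frac{(\phi')^2}{\phi(1-\phi)}=36\pi^2l^2\phi^{l-1}\le360\,l^2\Big(2\chi+\frac1N\Big).\tag{3.3}$$
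The last inequality is checked separately for $\phi\ge1/2$ and $\phi<1/2$.

Before answering a query with $Pp\ne0$, toss a coin with success probability
$$\chi\big(\|Wp-q\|/\|Pp\|\big).$$
On success, disclose $Zv$ for $v=Pp/\|Pp\|$, and replace $P$ by $P-vv^{\top}$. In every case, when $Y$ is generated we have
$$\|Pp\|\le6h(p,q).\tag{3.4}$$
Let $J$ be the total number of disclosures.

*Step 3: disclosures are rare.* By Bayes' rule, given the history, $ZP$ has density proportional to $\ell$ with respect to the standard Gaussian measure on its subspace. Here $\ell$ is the product of the likelihoods of all coins and observations so far. The function $\sqrt\ell$ is bounded and Lipschitz. Let $\Gamma$ be the gradient of $\ln\ell$ along this subspace at the true $Z$, and let $\Gamma_0$ be its top row. Matrix norms below are Frobenius norms.

Each coin or observation adds to $\Gamma$ a term with mean zero given $Z$ and the past. Thus $\mathbb E\|\Gamma\|^2$ grows by the second moment of that term, and likewise for $\Gamma_0$. There are three kinds of change.

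- An observation contributes at most $36/(ds^2)$, by (3.4) and $\partial F/\partial h\le1/h$. Its contribution to the top row is at most $1440^2/(K^2ds^2)$.
- A coin contributes at most $1/d$ times the right side of (3.3), because the argument of $\chi$ has gradient of norm $d^{-1/2}$. It contributes nothing to the top row.
- A disclosure replaces $\Gamma$ by $\Gamma(I-vv^\top)$, and so subtracts $\|\Gamma v\|^2$ from $\|\Gamma\|^2$.

The sum of the success probabilities of the coins has mean $\mathbb EJ$. With sums taken over disclosures, we obtain
$$\mathbb E\sum\|\Gamma v\|^2\le\frac{36N}{ds^2}+\frac{360\,l^2}d(2\,\mathbb EJ+1),\tag{3.5}$$
$$\mathbb E\sum(\Gamma_0,v)^2+\mathbb E\|\Gamma_0^{\rm final}\|^2\le I_0:=\frac{1440^2N}{K^2ds^2}.\tag{3.6}$$

Just before a disclosure, condition on the history, including the successful coin, and on $Z(I-vv^\top)$. The last $d$ coordinates of $Zv$ then lie in a fixed ball of radius $\sqrt d/3$. Bounding the Gaussian density by its maximum shows that this ball has Gaussian measure at most $(\sqrt e/3)^d\le e^{-d/2}$. The conditional law of $Zv$ therefore has relative entropy at least $d/2$. By (3.1), the conditional mean of $\|\Gamma v\|^2$ is at least $d$.

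So the left side of (3.5) is at least $d\,\mathbb EJ$. Since $d\ge40l$ and $d\ge K^2$,
$$\mathbb EJ\le1+\frac{72N}{d^2s^2}\le1+72c_1d,\qquad I_0\le1440^2c_1d.\tag{3.7}$$

*Step 4: the top row stays hidden.* At a disclosure put $\eta=(Z_0,v)$. Integration by parts under the same conditional law gives
$$\mathbb E\eta^2=1+\mathbb E[\eta\,(\Gamma_0,v)],\qquad\text{hence}\qquad\mathbb E\eta^2\le2+\mathbb E(\Gamma_0,v)^2.$$
The disclosed directions are orthonormal. For the final projector, (3.6) therefore gives
$$\mathbb E\|Z_0(I-P)\|^2\le2\,\mathbb EJ+I_0.$$

Now condition on the final history and on $W$. The vectors $p_k/K$ become fixed and have norm at most one. By (3.1) and (3.6), the law of $Z_0P$ has mean relative entropy at most $I_0/2$.

Put $X=\max_k(Z_0P,p_k/K)_+$. For $\tau>0$, the entropy inequality $\mathbb E_\mu[\tau X]\le\mathrm{KL}(\mu\|\mu_0)+\ln\mathbb E_{\mu_0}e^{\tau X}$ gives
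$$\tau\,\mathbb EX\le I_0/2+\ln(N+2)+\tau^2/2.$$
After optimizing $\tau$, we see that the left side of (3.2) is at most
$$\sqrt{2\,\mathbb EJ+I_0}+\sqrt{I_0+2\ln(N+2)}.$$
By (3.7), this is at most $\sqrt d/800$ when $c_1$ is small and $C$ is large. □

## 4 The case of many functions: the price of the active index

**Theorem 4.1.** *Let $K\ge C$, $\kappa\ge C\ln K$, $r\ge K^{2/3}$, $n\ge CK^2\Lambda$ and*
$$N\le c_0\,rK^{2/3}\Big(1+\frac{\sigma^2}{\varepsilon^2\ln^2K}\Big).$$
*For every randomized method making $N$ calls, there is a problem satisfying i)–iii) on which its error exceeds $\varepsilon$ with probability at least $3/4$.*

P r o o f. Again fix the randomness of the method. Let $k=\lfloor(K/50)^{2/3}\rfloor$. Choose orthonormal vectors $u_1,\dots,u_k\in\mathbb R^{n-1}$ and, independently, distinct indices $i_1,\dots,i_k$, both uniformly at random. Put
$$h_{i_1}=\max\{3,\ 10k-(u_1,\bar x)\},\qquad h_{i_j}=\max\{3,\ (u_{j-1}-u_j,\bar x)\}\quad(j\ge2),$$
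and $h_i=3$ for all other $i$. All these functions equal $3$ at the point $10k\sum_ju_j$, whose norm is at most $K/5$. By Lemma 3.1, a successful output has all $h_i<9$, and hence $(u_k,\bar x)>k\ge1$.

Let the method repeat its output as a query forever after it stops. Put
$$N_0=\Big\lfloor\frac r{200}\max\Big\{1,\frac{\sigma^2}{b^2}\Big\}\Big\rfloor,\qquad\beta=2e^{-n/(4K^2)}.$$
Suppose that $\|\bar x\|\le K$ and that $u$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The standard bound for spherical caps gives $P(|(u,\bar x)|>1)\le\beta$. The hypothesis on $n$ ensures that $k^2N_0\beta\le1/100$.

Consider an auxiliary oracle working in stages $j=1,\dots,k-1$. In stage $j$ it answers as if $h_{i_l}=3$ for all $l>j$. The stage ends after $N_0$ answers. It ends *early* if an incoming query has $|(u_j,\bar x)|>1$, and that query then passes to the next stage.

Call the execution *bad* if some query examined in a stage $j$ has $|(u_l,\bar x)|>1$ for some $l>j$. Given $u_1,\dots,u_j$, these queries are independent of the later vectors. So the execution is bad with probability at most $k^2N_0\beta\le1/100$. If it is not bad, each query answered in stage $j$ has $|(u_l,\bar x)|\le1$ for all $l\ge j$. Its answer then agrees with the true oracle.

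Next we bound the probability that stage $j$ ends early. Condition on the previous stages and on $(u_l,i_l)$ for $l<j$. Continue the stage for $N_0$ answers without stopping, and compare it with a null experiment in which $h_{i_j}$ is also replaced by $3$.

In the null experiment the queries are independent of $(u_j,i_j)$. An early ending then has probability at most $N_0\beta$, and the mean number of calls to $i_j$ is at most $2N_0/r$. Only those calls distinguish the two experiments. Since $\partial F/\partial h\le1/h$, the means of their answers differ by at most $b$.

By coupling, the total variation distance between the experiments is at most $2N_0/r$. For $\sigma>0$, the chain rule for relative entropy and Pinsker's inequality also bound it by $\sqrt{N_0b^2/(2r\sigma^2)}$. One of these bounds is at most $1/20$. Thus stage $j$ ends early with probability at most $1/20+1/100<1/16$.

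By Markov's inequality, with probability at least $7/8$ fewer than half of the stages end early. The stages then answer at least $(k-1)N_0/2\ge N+1$ queries, and the output is among them. Unless the execution is bad, the output has $|(u_k,\bar x)|\le1$. So the method fails with probability at least $7/8-1/100>3/4$. □

## 5 The optimal convergence rate

Let $N^*$ be the least number of calls with which some randomized method attains accuracy $\varepsilon$, with probability at least $2/3$, on every problem (0.1) satisfying i)–iii).

**Theorem 5.1.** *Suppose that*
$$K\ge C,\qquad\kappa\ge C\ln K,\qquad n\ge CK^2\Lambda,\qquad\sigma\ge\varepsilon/\sqrt n.$$
*Then for every $r\ge1$, with $\mathcal N$ given by (0.2),*
$$\frac{c_0\,\mathcal N}{\ln^2K}\le N^*\le C\Lambda^2\mathcal N.$$
*The upper estimate is attained by the batch two-point scheme of Section 2.*

P r o o f. Since $n\sigma^2/\varepsilon^2\ge1$, the upper estimate follows from case 1) of Corollary 2.1.

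We have $\ln\mathcal N=O(\Lambda)$, so Theorem 3.1 applies. Taking $r$ identical components gives the first term of $\mathcal N$. If $r\ge K^{2/3}$, Theorem 4.1 gives the second term. If $r<K^{2/3}$, the second term is at most twice the first. □

R e m a r k 5.1. In this range, the best possible error after $N$ evaluations is, up to logarithms,
$$L\Big(\frac{nD\sigma}\gamma\Big)^{1/2}N^{-1/4}+(LD)^{1/4}\Big(\frac{r\sigma^2}N\Big)^{3/8}+LD\Big(\frac rN\Big)^{3/2}.$$
So the exponent $1/4$ of [5] holds without smoothness, regularity or the active index, and in this class no method improves it.

The exponent $3/8$ reflects the loss of convexity. For convex losses with stochastic gradients, saddle-point methods spend a number of observations of order $\varepsilon^{-2}$ per component [15]. For quasiconvex components and fixed $\sigma>0$, Theorem 4.1 requires order $\varepsilon^{-8/3}$, up to logarithms.

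R e m a r k 5.2. The upper estimates of Section 2 hold for all values of the parameters, but we prove their optimality for noisy values only under the hypotheses of Theorem 5.1. For $n\ll K^2$, methods that adapt the metric are faster on convex functions [16]. The examples of Sections 3 and 4 are nonsmooth, so they do not exclude a better rate under a fixed Lipschitz bound on the gradients.
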